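\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{{\mathbb E}}
\def\V{{\mathbb V}}
\def\X{{\mathcal X}}
\def\Err{{\mathcal E}}
\newtheorem{thm}{Theorem}

\title{A Short Proof of the Error Bound for\\ Estimating LLM Self-Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

A large language model (LLM) that is asked the same question twice may give two different answers. Its rate of disagreement with its own most likely answer can be estimated by sampling $m$ prompts and calling the model $n$ times on each. For binary answers, Nowak \cite{nowak} bounded the mean squared error of the plug-in estimator by $\frac{1}{8m}+\frac{1}{\pi n}+\frac{1}{2nm}$. His proof writes the bias as a binomial sum, maximizes and evaluates that sum, applies Stirling's bounds, and then combines three sources of error. This note proves a stronger bound in a few lines, using only the range of the estimator and the variance of a sample proportion.

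The ingredients are standard. The estimator is a nested Monte Carlo average, and the Lipschitz estimate below is the usual tool for such averages; see Rainforth et al.\ \cite{rainforth}, and Hu, Chen and He \cite{hu}, who use it in a bias--variance decomposition. Zhang and Amini \cite{zhang} treat a related majority-vote estimator as an average of bounded independent terms plus a bias, as is done here. The closest general bound is \cite[Eq.~(7)]{rainforth}, which in our setting gives $\frac{1}{16m}+\frac{1}{4n}+\frac{1}{4m\sqrt n}+\frac{1}{nm}$. This implies Nowak's bound for large $n$, but not, for example, at $m=n=4$. The same estimator is also used for the Bayes error \cite{ishida,ushio}, where the worst-case bias bound $\sqrt{\pi/(2n)}$ of \cite{ushio} is too large to give his constants. The proof below invokes none of these results.
\medskip

Let $q$ be a distribution on a set of prompts $\X$, and let $p(x)$ be the probability that the LLM answers prompt $x$ positively. As in \cite{nowak}, the \emph{self-consistency error} on $x$ and its average are
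$$\Err(x) \ := \ \min\{p(x),1-p(x)\} \ , \qquad \Err \ := \ \sum_{x\in\X}\Err(x)\,q(x) \ . $$
Independently for each $i=1,\dots,m$, draw a prompt $x_i$ from $q$, make $n$ independent calls on it, and let $\widehat p_i$ be the fraction of positive answers. Thus, given $x_i$, the count $n\widehat p_i$ is binomial with parameters $n$ and $p(x_i)$. The plug-in estimator is
$$\widehat\Err \ := \ \frac1m\sum_{i=1}^m \widehat\Err_i \ , \qquad \mbox{where} \quad \widehat\Err_i \ := \ \min\{\widehat p_i,1-\widehat p_i\} \ . $$

\begin{thm}
For every $p$ and $q$ and all integers $m,n\geq 1$,
$$\E[(\Err-\widehat\Err)^2] \ \leq \ \frac{1}{16m}+\frac{1}{4n} \ < \ \frac{1}{8m}+\frac{1}{\pi n}+\frac{1}{2nm} \ . $$
\end{thm}

The right-hand side is the bound of \cite[Theorem~1]{nowak}. In the smaller bound, $\frac{1}{16m}$ accounts for all of the variance and $\frac{1}{4n}$ for the squared bias. With a budget of $B=mn$ calls, the minimum of their sum over positive real $m,n$ is $1/(4\sqrt B)$, attained at
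$$m^* \ = \ \tfrac12\sqrt B \ , \qquad n^* \ = \ 2\sqrt B \ . $$

\begin{proof}
The $\widehat\Err_i$ are independent and identically distributed with values in $[0,1/2]$, so
\begin{equation}\label{var}
\V[\widehat\Err] \ = \ \frac{\V[\widehat\Err_1]}{m} \ \leq \ \frac{\E[(\widehat\Err_1-1/4)^2]}{m} \ \leq \ \frac{1}{16m} \ .
\end{equation}
The bias is $\E[\widehat\Err]-\Err=\E[\widehat\Err_1-\Err(x_1)]$. Since $\min\{t,1-t\}=\frac12-|t-\frac12|$, we have $|\widehat\Err_1-\Err(x_1)|\leq|\widehat p_1-p(x_1)|$. By Jensen's inequality and the binomial variance given $x_1$,
\begin{equation}\label{bias}
(\E[\widehat\Err]-\Err)^2 \ \leq \ \E[(\widehat p_1-p(x_1))^2] \ = \ \frac{\E[p(x_1)(1-p(x_1))]}{n} \ \leq \ \frac{1}{4n} \ .
\end{equation}
Mean squared error is variance plus squared bias, so adding \eqref{var} and \eqref{bias} gives the first inequality. The second holds term by term, as $\pi<4$.
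\end{proof}

\paragraph{Remarks.}
Both elementary estimates also occur in \cite{nowak}, applied to other quantities. There the range bound (Popoviciu's inequality) is applied to the unobserved average $\frac1m\sum_i\Err(x_i)$, and the Lipschitz bound to the variance on a single prompt. Passing through the unobserved average costs that proof a factor of $2$, so reaching $\frac{1}{\pi n}$ requires the finer bias bound $1/\sqrt{2\pi n}$. Applying the range bound to $\widehat\Err$ itself removes this factor, and with it the need for binomial sums and Stirling's bounds. It also removes the case distinction on the parity of $n$. The finer bias bound is derived in \cite{nowak} for even $n$, and it can fail for odd $n$: when $p\equiv 1/2$ and $n=3$, the bias has magnitude $1/4>1/\sqrt{6\pi}$.

The constants $\frac1{16}$ and $\frac14$ are the best possible. Suppose that a bound $\frac am+\frac bn+\frac{c}{nm}$ holds for all $p,q,m,n$. If $p\equiv1/2$ and $n=1$, then $\widehat\Err=0$ and $\Err=1/2$, so letting $m\to\infty$ gives $b\geq1/4$. Now take $m=1$, and let $p(x_1)$ be $0$ or $1/2$ with equal probability, so that $\Err=1/4$. As $n\to\infty$, $\widehat\Err$ tends in mean square to $\Err(x_1)\in\{0,1/2\}$, which gives $a\geq1/16$.

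\paragraph{Extensions.}
The same two steps give bounds in the three settings proposed at the end of \cite{nowak}.
(i) \emph{High probability.} Hoeffding's inequality \cite{hoeffding} states that an average of $m$ independent variables in $[0,1/2]$ differs from its mean by at least $t>0$ with probability at most $2e^{-8mt^2}$. Together with \eqref{bias}, it gives $|\Err-\widehat\Err|\leq\sqrt{\log(2/\delta)/(8m)}+1/(2\sqrt n)$ with probability at least $1-\delta$, for any $\delta\in(0,1)$.
(ii) \emph{Several classes.} Let $\Err(x)=1-\max_c p_c(x)$ and $\widehat\Err_i=1-\max_c\widehat p_{i,c}$, where $p_c(x)$ and $\widehat p_{i,c}$ are the true and observed frequencies of answer $c$. Then $\widehat\Err_i\in[0,1]$ and $(\widehat\Err_1-\Err(x_1))^2\leq\sum_c(\widehat p_{1,c}-p_c(x_1))^2$. Given $x_1$, this sum has mean $\frac1n\sum_c p_c(x_1)(1-p_c(x_1))\leq\frac1n$. The mean squared error is therefore at most $\frac1{4m}+\frac1n$, whatever the number of classes.
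(iii) \emph{Correlated calls.} Suppose that the $m$ batches remain independent and identically distributed, but that, given the prompt, the binary answers within a batch have pairwise correlations at most $\rho\in[0,1]$. Only the variance of $\widehat p_1$ in \eqref{bias} changes, and the bound becomes $\frac{1}{16m}+\frac{1+(n-1)\rho}{4n}$.

\end{document}
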